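\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,graphicx}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks[3]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\eg}{\epsilon_g}
\newcommand{\eh}{\epsilon_H}
\newcommand{\av}[1]{\langle #1\rangle_k}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Limits of Hessian momentum in regularized Newton methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic cubic regularized Newton methods with momentum pair accurate gradients with a running average of sampled Hessians. Yang, He, Wang and Peng showed that they reach an $(\eg,\eh)$-second-order stationary point in $\gO(\eg^{-7/4}+\eh^{-7})$ iterations, and in $\gO(\eg^{-5/3}+\eh^{-5})$ iterations if the sampled Hessians are Lipschitz in the mean. We ask how far these bounds can be improved by methods that form an affine combination of Hessians sampled at their iterates, shift it to be positive semidefinite, and take a Newton step of polynomially bounded length. The weights and shifts may be chosen adaptively, even with knowledge of the objective. For this class, in high dimension, we prove that the exponents $7/4$ and $5/3$ cannot be lowered, even with exact gradients and bounded noise. The dependence on $\eh$ can be improved. Counting iterations and Hessian evaluations, the optimal expected cost in the class is $\Theta(\eg^{-7/4}+\eh^{-5})$ in the first setting. In the second setting it is $\Theta(\eg^{-5/3}+\eg^{-1}\eh^{-2})$ for $\eh\ge\sqrt{\eg}$, and the gain over the first setting is lost if samples cannot be reused.
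\end{abstract}

\section{Introduction}\label{sec:intro}
We study the unconstrained problem
\begin{align}\label{pb}
\min_{x\in\R^n} f(x),
\end{align}
where $f$ is possibly nonconvex and has a Lipschitz continuous Hessian. Gradients are available to any accuracy, but Hessians are available only through unbiased random samples. The aim is to find a point with $\|\nabla f(x)\|\le\eg$ and $\lambda_{\min}(\nabla^2f(x))\ge-\eh$, in the averaged sense of Definition~\ref{def:ssosp}.

With exact Hessians and $(\eg,\eh)=(\epsilon,\sqrt\epsilon)$, the cubic regularized Newton method needs $\gO(\epsilon^{-3/2})$ iterations \cite{NP}, which is optimal \cite{CDHS,CGT}. Its stochastic (SCRN) variants and their trust-region counterparts retain this iteration count by using large batches. They use $\widetilde\gO(\epsilon^{-5/2})$ Hessian samples with plain subsampling \cite{TSJRJ,XRM}, and $\widetilde\gO(\epsilon^{-2})$ with recursive variance reduction \cite{ZG}. Chayti, Doikov and Jaggi \cite{CDJ} replaced the batches by momentum. Yang, He, Wang and Peng \cite{YHWP} then combined Hessian momentum with accurate gradients. With one sample per iteration, they obtained $\gO(\eg^{-7/4}+\eh^{-7})$ iterations for Polyak momentum. For the recursive momentum of \cite{CO}, they obtained $\gO(\eg^{-5/3}+\eh^{-5})$ iterations under a mean-cubed smoothness condition. This raises the question of whether a better averaging rule, or better tuning, could bring the exponents $7/4$ and $5/3$ closer to $3/2$.

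The lower bounds that we know of do not answer this question. The $\epsilon^{-3}$ bounds of \cite{ACDFSS,Chen} come from gradient noise. The $\Omega(\epsilon^{-7/4})$ bounds of \cite{Zhang,Zhou} concern methods that see no Hessians. Two lines of work are closer. Cartis, Gould and Toint \cite{CGT} proved an $\epsilon^{-3/2}$ lower bound for a class of methods defined by shifted Newton equations with exact Hessians, and Arjevani and Shamir \cite{AS} treated a structured class of second-order methods for convex finite sums. Arjevani et al.\ \cite{ACDFSS} proved an $\Omega(\eh^{-5})$ bound for zero-respecting methods, with a second-moment bound on the noise and no smoothness condition on the samples.

We answer the question for a class that we call \emph{affine Newton methods} (Definition~\ref{def:class}). Such a method takes any affine combination $M_k$ of the Hessians that it has sampled at its iterates, chooses $\lambda_k\ge0$ with $M_k+\lambda_kI\succeq0$, and solves the shifted Newton equation. Both methods of \cite{YHWP} belong to the class, however their parameters are chosen. We call a method \emph{tame} if its step lengths are polynomially bounded (Definition~\ref{def:tame}). Table~\ref{tab} summarizes our results.

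\begin{table}[htbp]
\centering
\caption{Order of the expected number of iterations plus Hessian evaluations, for fixed problem constants and small tolerances. The lower bounds are for tame affine Newton methods, in dimension polynomial in $1/\eg$ and $1/\eh$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.35}
\resizebox{\textwidth}{!}{
\begin{tabular}{l|c|c|c}
\hline
setting & upper bound in \cite{YHWP} & lower bound (here) & upper bound (here)\\
\hline
Assumption \ref{asp:basic} & $\eg^{-7/4}+\eh^{-7}$ & $\eg^{-7/4}+\eh^{-5}$ & $\eg^{-7/4}+\eh^{-5}$\\
Assumptions \ref{asp:basic}, \ref{asp:ms}, no sample reuse & $\eg^{-7/4}+\eh^{-7}$ & $\eg^{-7/4}+\eh^{-5}$ & $\eg^{-7/4}+\eh^{-5}$\\
Assumptions \ref{asp:basic}, \ref{asp:ms}, $\eh\ge\sqrt{\eg}$ & $\eg^{-5/3}+\eh^{-5}$ & $\eg^{-5/3}+\eg^{-1}\eh^{-2}$ & $\eg^{-5/3}+\eg^{-1}\eh^{-2}$\\
Assumptions \ref{asp:basic}, \ref{asp:ms}, $\eh<\sqrt{\eg}$ & $\eh^{-5}$ & $\eg^{-1}\eh^{-2}+\eh^{-3}$ & $\eh^{-4}$\\
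\hline
\end{tabular}}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item We prove that no tame affine Newton method improves the exponents $7/4$ and $5/3$ (Theorem~\ref{th:g} and Corollary~\ref{cor}). A single construction gives both. It allows negative weights, and it allows all parameters to be chosen with full knowledge of $f$.
\item We prove a lower bound in $\eh$ for all affine Newton methods (Theorem~\ref{th:H}). We also modify the two methods of \cite{YHWP} so that they attain our lower bounds in the first three rows of Table~\ref{tab}, without logarithmic factors (Theorems~\ref{th:pm} and~\ref{th:rm}). The last row leaves a gap.
\end{itemize}

Section~\ref{sec:nap} gives the assumptions and defines the class. Sections~\ref{sec:g} and~\ref{sec:H} state the lower bounds, and Section~\ref{sec:up} states the upper bounds. All proofs are in Section~\ref{sec:proof}.

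\section{Notation and assumptions}\label{sec:nap}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. Let $\kappa(x):=\max\{0,-\lambda_{\min}(\nabla^2f(x))\}$. For a random vector or matrix $X$, let $\|X\|_{L^3}:=(\E\|X\|_F^3)^{1/3}$. The starting point is $x^0=0$, and $\widetilde\gO$ hides logarithmic factors.

\begin{assumption}\label{asp:basic}
\begin{enumerate}[{\rm (a)}]
\item $f(x^0)-\inf f\le\Delta$.
\item $\|\nabla^2f(y)-\nabla^2f(x)\|_F\le L\|y-x\|$ for all $x,y$.
\item For each $\delta\in(0,1)$, an estimator $G_\delta$ is available with $\E_\zeta\|G_\delta(x;\zeta)-\nabla f(x)\|^{3/2}\le\delta^{3/2}$ for all $x$.
\item A symmetric estimator $H$ is available with $\E_\xi H(x;\xi)=\nabla^2f(x)$ and $\E_\xi\|H(x;\xi)-\nabla^2f(x)\|_F^3\le\sigma^3$ for all $x$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{asp:ms}
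For some $L_H\ge L$, one has $\E_\xi\|H(y;\xi)-H(x;\xi)\|_F^3\le L_H^3\|y-x\|^3$ for all $x,y$.
\end{assumption}

These are the assumptions of \cite{YHWP}, with its spectral and Frobenius Lipschitz constants merged into $L$. We write $L_H=\infty$ when Assumption~\ref{asp:ms} is not imposed. We call an instance \emph{regular} if it satisfies both assumptions, $G_\delta=\nabla f$, and the bounds involving $\sigma$ and $L_H$ hold for every $\xi$, not only in the mean. The next definition is also from \cite{YHWP}.

\begin{definition}\label{def:ssosp}
A random point $x$ is an $(\eg,\eh)$-stochastic second-order stationary point (SSOSP) of \eqref{pb} if $\E\|\nabla f(x)\|^{3/2}\le\eg^{3/2}$ and $\E[\lambda_{\min}(\nabla^2f(x))^3]\ge-\eh^3$.
\end{definition}

\begin{definition}\label{def:class}
Let $\xi^1,\xi^2,\ldots$ be independent samples. Iteration $k$ of an \emph{affine Newton run} has three parts.
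\begin{enumerate}[{\rm (i)}]
\item Evaluate finitely many matrices $H(x^i;\xi^j)$ with $i\le k$, possibly none. Old samples may be reused, and new samples are taken in order.
\item Choose $M_k$ in the affine hull of all matrices evaluated so far.
\item Compute $g^k=G_{\delta_k}(x^k;\zeta^k)$ and set $x^{k+1}=x^k+s^k$, where
\begin{align}\label{eq:newton}
(M_k+\lambda_kI)s^k=-\alpha_kg^k,\qquad M_k+\lambda_kI\succeq0,\qquad\lambda_k\ge0,\qquad\alpha_k\in[0,1].
\end{align}
\end{enumerate}
A run with $K$ iterations and $N$ Hessian evaluations has \emph{cost} $K+N$. An \emph{affine Newton method} is any rule that produces such a run and returns one of $x^0,\ldots,x^K$.
\end{definition}

\begin{definition}\label{def:tame}
An affine Newton method is \emph{tame} if there is an integer $p\ge1$, depending only on $\Delta,L,\sigma,L_H$, such that $\|s^k\|\le(2+\eg^{-1}+k+\|g^k\|+\Lambda_k)^p$ always holds. Here $\Lambda_k$ is the largest norm of a matrix evaluated so far.
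\end{definition}

\begin{remark}\label{rem:class}
(i) Global solutions of cubic and trust-region subproblems satisfy \eqref{eq:newton}, as do damped and rejected steps. Momentum, mini-batch, variance-reduced \cite{ZG} and averaged \cite{NDM} Hessian estimators are all affine combinations of samples. So is a geometric median of batch means.

(ii) A cubic step with penalty $\|s\|^3/(6\eta_k)$ has $\lambda_k=\|s^k\|/(2\eta_k)$, so $\|s^k\|\le2\eta_k\|M_k\|+(2\eta_k\|g^k\|)^{1/2}$. Both methods of \cite{YHWP} have $\|M_k\|\le(2k+1)\Lambda_k$ and $N\le2K$. They are therefore tame for all adaptive momentum parameters in $[0,1]$ and all adaptive $\eta_k$ bounded by a polynomial in $k$ and $1/\eg$.

(iii) The class does not include secant updates, extrapolation or random perturbation of the iterates, or modification of individual eigenvalues of $M_k$. Nor does it include inexact subproblem solvers that violate \eqref{eq:newton}.
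\end{remark}

\section{A lower bound in the gradient tolerance}\label{sec:g}
In this section we bound the cost of making the gradient small. The hard function is a chain of coordinates that must be moved one after another, as in \cite{CDHS}. The new ingredient is that certain coordinates have large curvature until shortly before they have to move. An estimator that relies on old samples still reports this curvature, so the step is short. An estimator that relies on a few recent samples is noisy. We design the noise to create a negative eigenvalue, which forces $\lambda_k$ to be large, so the step is again short.

In the following theorem, $b$ is the number of Hessian evaluations charged as one iteration. The proof is in Section~\ref{sub:g}.

\begin{theorem}\label{th:g}
For each integer $q\ge1$ there is $c=c(q)>0$ with the following property. Given $\Delta,L,\sigma,\eg,b>0$ and $L_H\in[L,\infty]$, define
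\begin{gather}
\ell:=\max\Big\{\Big(\frac{\sigma^2\eg}{bL^3}\Big)^{1/4},\frac{\sigma}{L_H}\Big\},\qquad B:=\Big(\frac{\sigma^2\ell^2}{b\eg^2}\Big)^{1/3},\label{def:lB}\\
K_g:=\frac{\Delta B}{\eg\ell}=\min\Big\{\frac{\Delta\sigma^{1/2}L^{1/4}}{b^{1/4}\eg^{7/4}},\ \frac{\Delta(\sigma L_H)^{1/3}}{b^{1/3}\eg^{5/3}}\Big\}.\label{def:Kg}
\end{gather}
Suppose that $B\ge2$ and $\eg\ell\le c\Delta$. Then there is a regular instance on which, with probability at least $1/2$, every affine Newton run with
\[
K+N/b\le cK_g\qquad\text{and}\qquad\max_{k<K}\|s^k\|\le\ell B^q
\]
satisfies $\|\nabla f(x^k)\|\ge2\eg$ for all $0\le k\le K$.
\end{theorem}

\begin{remark}
(i) The event in the theorem depends only on the samples, and on it the conclusion holds for all runs at once. Hence parameters chosen with knowledge of $f$, or of future samples, are covered. Since $B\ge\sigma/\sqrt{bL\eg}$ and $q$ is arbitrary, for fixed $b$ the step restriction allows any fixed power of $1/\eg$.

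(ii) Some restriction on the methods is necessary. The accelerated method of \cite[Corollary~2]{ABSZ} uses $n_H$ Hessians of accuracy $\delta$ and $\widetilde\gO(\eg^{-7/4}(\delta+1/(n_H\eg))^{1/2})$ gradients. On a regular instance, $\widetilde\gO(\delta^{-2})$ samples give this accuracy with high probability. Taking $\delta=\eg^{3/14}$ and $n_H\approx\eg^{-17/14}$ gives a total of $\widetilde\gO(\eg^{-23/14})$ oracle calls. As $23/14<5/3$, tame affine Newton methods are polynomially slower than this at finding a small gradient.
\end{remark}

\section{A lower bound in the curvature tolerance}\label{sec:H}
We next bound the number of Hessian evaluations needed to escape a chain of saddle points. Neither the number of iterations nor the step length is restricted. The proofs for this section are in Section~\ref{sub:H}.

\begin{theorem}\label{th:H}
There is an absolute constant $c>0$ with the following property. Given $\Delta,L,\sigma,\eg,\eh>0$ and $L_H\in[L,\infty]$, define
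\begin{align}\label{def:D}
\ell:=\max\Big\{\frac{\eh}{L},\frac{\sigma}{L_H}\Big\},\qquad D:=\frac{\eh^3}{L^2}+\min\{\eg\ell,\ \eh\ell^2\},\qquad N_H:=\frac{\Delta\sigma^2}{\eh^2D}.
\end{align}
Suppose that $D\le c\Delta$. Then there is a regular instance, with $\lambda_{\min}(\nabla^2f)\le0$ everywhere, on which, with probability at least $1/2$, every affine Newton run with $N\le cN_H$ satisfies
\[
\|\nabla f(x^k)\|\ge4\eg\quad\text{or}\quad\lambda_{\min}(\nabla^2f(x^k))\le-2\eh\qquad\text{for each }0\le k\le K.
\]
\end{theorem}

Combining the two theorems gives the lower bounds in Table~\ref{tab}.

\begin{corollary}\label{cor}
Fix $\Delta,L,\sigma>0$ and $L_H\in[L,\infty)$. Suppose that a tame affine Newton method returns an $(\eg,\eh)$-SSOSP on every instance, in every dimension, that satisfies the assumptions named below. For all sufficiently small $\eg$ and $\eh$, its worst-case expected cost is
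\begin{enumerate}[{\rm (i)}]
\item $\Omega(\eg^{-7/4}+\eh^{-5})$ under Assumption~\ref{asp:basic};
\item $\Omega(\eg^{-5/3}+\eg^{-1}\eh^{-2}+\eh^{-3})$ under Assumptions~\ref{asp:basic} and~\ref{asp:ms};
\item $\Omega(\eg^{-7/4}+\eh^{-5})$ under Assumptions~\ref{asp:basic} and~\ref{asp:ms}, if it never reuses a sample.
\end{enumerate}
\end{corollary}

\begin{remark}
The exponent $5$ is that of \cite{ACDFSS}. For our class, Theorem~\ref{th:H} shows that it persists under bounded noise, and quantifies the effect of Assumption~\ref{asp:ms}. The terms $\eg^{-1}\eh^{-2}+\eh^{-3}$ also occur, up to logarithms, in the Hessian \emph{upper} bound of \cite{Chen}, for a method outside our class. Part (iii) shows that smoothness of the samples alone does not give the faster rate of recursive momentum. Samples must also be reused.
\end{remark}

\section{SCRN methods with improved dependence on $\eh$}\label{sec:up}
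In this section we modify the two methods of \cite{YHWP}. Let $\bar H_b(x)$ be the mean of $H(x;\xi)$ over $b$ fresh samples. Let $\mathrm{CR}(x,M,\eta)$ be a global minimizer over $y$ of
\[
g^T(y-x)+\tfrac12(y-x)^TM(y-x)+\tfrac1{6\eta}\|y-x\|^3,
\]
where $g=G_\delta(x;\zeta)$ for a fresh $\zeta$. Algorithm~\ref{alg:pm} occasionally interrupts Polyak momentum with a weakly regularized step based on a large batch. Random switching between two kinds of steps is also used in \cite{ACDFSS}. Algorithm~\ref{alg:rm} is recursive momentum with mini-batches. The proofs are in Section~\ref{sub:up}.

\begin{algorithm}[!htbp]
\caption{SCRN with Polyak momentum and occasional accurate steps}\label{alg:pm}
\begin{algorithmic}[0]
\State \textbf{Input:} $x^0$ and parameters $\eta,\theta,\delta,\pi,b,K$. Set $M_0=\bar H_b(x^0)$.
\For{$k=0,\ldots,K-1$}
\State Set $y^k=\mathrm{CR}(x^k,M_k,\eta)$, and toss an independent coin.
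\State With probability $1-\pi$, set $x^{k+1}=y^k$ and $M_{k+1}=(1-\theta)M_k+\theta\bar H_1(y^k)$.
\State With probability $\pi$, set $x^{k+1}=\mathrm{CR}(y^k,\bar H_b(y^k),1/(4L))$ and $M_{k+1}=\bar H_b(x^{k+1})$.
\EndFor
\State \textbf{Output:} a point drawn uniformly from $y^0,\ldots,y^{K-1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:pm}
Suppose that Assumption~\ref{asp:basic} holds, $\eg,\eh\in(0,1)$, $\eh<\sigma$ and $\eh^3\le\Delta L^2$. Run Algorithm~\ref{alg:pm} with
\begin{gather*}
\theta=\min\Big\{\frac{\sqrt{L\eg}}{\sigma},\Big(\frac{\eh}{\sigma}\Big)^{10/7}\Big\},\qquad\eta=\frac{\theta}{25L},\qquad\delta=\frac{\sigma^2\theta^2}{L},\\
\pi=\frac{\sigma^3\theta^{7/2}}{\eh^3},\qquad b=\Big\lceil\frac{\sigma^2}{\eh^2}\Big\rceil,\qquad K=\Big\lceil\frac{\Delta L^2}{\sigma^3\theta^{7/2}}\Big\rceil.
\end{gather*}
For an absolute constant $C$, the output is a $(C\eg,C\eh)$-SSOSP and the expected cost is at most
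\[
C\big(\Delta\sigma^{1/2}L^{1/4}\eg^{-7/4}+\Delta\sigma^2L^2\eh^{-5}\big).
\]
\end{theorem}

\begin{algorithm}[!htbp]
\caption{SCRN with mini-batch recursive momentum}\label{alg:rm}
\begin{algorithmic}[0]
\State \textbf{Input:} $x^0$ and parameters $\eta,\theta,\delta,b_0,b,K$. Set $M_0=\bar H_{b_0}(x^0)$.
\For{$k=0,\ldots,K-1$}
\State Set $x^{k+1}=\mathrm{CR}(x^k,M_k,\eta)$, draw a batch $S$ of $b$ fresh samples, and set
\[
M_{k+1}=(1-\theta)M_k+\frac1b\sum_{\xi\in S}\big(H(x^{k+1};\xi)-(1-\theta)H(x^k;\xi)\big).
\]
\EndFor
\State \textbf{Output:} a point drawn uniformly from $x^1,\ldots,x^K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:rm}
Suppose that Assumptions~\ref{asp:basic} and~\ref{asp:ms} hold with $L_H<\infty$, that $\eg,\eh\in(0,1)$, and that $\eh\le\sigma/2$. Let $\gamma:=\min\{\eh,(\sigma L_H\eg)^{1/3}\}$, and run Algorithm~\ref{alg:rm} with
\begin{gather*}
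\delta=\min\Big\{\eg,\frac{\gamma^2}{L_H}\Big\},\qquad\eta=\frac{\delta}{48\gamma^2},\qquad b=\Big\lceil\frac{\sigma L_H\delta}{\gamma^3}\Big\rceil,\\
\theta=\frac{b\gamma^2}{\sigma^2},\qquad b_0=\Big\lceil\frac{\sigma^2}{\gamma^2}\Big\rceil,\qquad K=\Big\lceil\frac{\Delta\gamma}{\delta^2}\Big\rceil.
\end{gather*}
For an absolute constant $C$, the output is a $(C\eg,C\eh)$-SSOSP and the cost is at most
\[
C\big(\Delta(\sigma L_H)^{1/3}\eg^{-5/3}+\Delta\sigma L_H\eg^{-1}\eh^{-2}+\Delta\sigma L_H^2\eh^{-4}+\sigma^2\gamma^{-2}\big).
\]
\end{theorem}

\begin{remark}
Both algorithms are tame affine Newton methods, by the argument of Remark~\ref{rem:class}(ii), and Algorithm~\ref{alg:pm} never reuses a sample. Dividing the tolerances by $C$ gives the last column of Table~\ref{tab}. Theorem~\ref{th:pm} also matches the dependence of $K_g+N_H$ on $\Delta$, $L$ and $\sigma$, where $b=1$ in \eqref{def:Kg} and $L_H=\infty$. For $(\eg,\eh)=(\epsilon,\sqrt\epsilon)$, the costs $\epsilon^{-7/2}$ and $\epsilon^{-5/2}$ of \cite{YHWP} become $\epsilon^{-5/2}$ and $\epsilon^{-2}$. Up to logarithms, these are the Hessian counts of \cite{TSJRJ} and \cite{ZG}. By Theorem~\ref{th:H}, no affine Newton method improves on them.
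\end{remark}

\section{Proof of the main results}\label{sec:proof}
Fix a nondecreasing $C^\infty$ function $h:\R\to[0,1]$ that vanishes on $(-\infty,0]$, equals $1$ on $[1,\infty)$, is convex on $(-\infty,1/2]$, and has $h(1/2)=1/2$. The normalized integral of $\exp(-1/(t(1-t)))$ on $(0,1)$ is an example. In the chains below, terms that refer to a coordinate beyond the last one are omitted.

\subsection{A Hessian oracle that forces regularization}
Let $F:\R^d\to\R$ be smooth. Let $\phi:\R^d\to\R^P$ be $C_\phi$-Lipschitz with $\|\phi\|\le C_\phi$. Fix $\tau>0$ and an integer $\bar N\ge1$. Put $J=\bar N^2$, and let $\xi$ be uniform on $\{\pm e_1,\ldots,\pm e_J\}\subset\R^J$. For $(x,u)\in\R^d\times\R^{1+PJ}$, define
\begin{align}\label{def:oracle}
\hat f(x,u):=F(x),\qquad
\hat H(x,u;\xi):=\begin{pmatrix}\nabla^2F(x)&0&0\\0&0&\tau(\phi(x)\otimes\xi)^T\\0&\tau\,\phi(x)\otimes\xi&0\end{pmatrix},
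\end{align}
and let gradients be exact. The estimator $\hat H$ is unbiased. For every $\xi$, its error is bounded by $\sqrt2\tau C_\phi$ and is $\sqrt2\tau C_\phi$-Lipschitz, both in the Frobenius norm. Also, $\lambda_{\min}(\nabla^2\hat f)\le0$ everywhere.

For runs on this instance, $x^k$ and $s^k$ will denote only the first $d$ coordinates. Write $M_k=\sum_tw_t\hat H(x^{i_t};\xi^{j_t})$, where $t$ ranges over the evaluations made so far and $\sum_tw_t=1$. For a function $\psi$ on $\R^d$, put
\[
\av{\psi}:=\sum_tw_t\psi(x^{i_t}),\qquad N_k(\psi):=\#\{t:\psi(x^{i_t})\ne0\}.
\]
The first $d$ rows of \eqref{eq:newton} then read
\begin{align}\label{eq:red}
(\av{\nabla^2F}+\lambda_kI)s^k=-\alpha_k\nabla F(x^k).
\end{align}
Let $\mathcal E$ be the event that $\xi^1,\ldots,\xi^{\bar N}$ are pairwise orthogonal. By a union bound, it has probability at least $1/2$. The next lemma shows that a feature seen in few samples can enter $M_k$ only if $\lambda_k$ is large.

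\begin{lemma}\label{lem:noise}
On $\mathcal E$, every affine Newton run on \eqref{def:oracle} with $N\le\bar N$ satisfies
\begin{align}\label{eq:dom}
|\av{\psi}|\le\sqrt{N_k(\psi)}\,\lambda_k/\tau\qquad\text{for all $k<K$ and all components $\psi$ of $\phi$}.
\end{align}
For runs that never reuse a sample, \eqref{eq:dom} remains true if $\phi(x)\otimes\xi$ in \eqref{def:oracle} is replaced by $C_\phi e_1\otimes\xi$, which makes the noise independent of $x$.
\end{lemma}

\begin{proof}
Let $z=\sum_tw_t\phi(x^{i_t})\otimes\xi^{j_t}$. The lower right block of $M_k$ has the eigenvalue $-\tau\|z\|$, so $\lambda_k\ge\tau\|z\|$. Put $c_j=\sum_{t:j_t=j}w_t\psi(x^{i_t})$. Orthogonality gives $\|z\|^2\ge\sum_jc_j^2$. At most $N_k(\psi)$ of the $c_j$ are nonzero, and they sum to $\av\psi$. The Cauchy--Schwarz inequality gives \eqref{eq:dom}. In the second case the $j_t$ are distinct, so $\lambda_k\ge\tau C_\phi\|w\|$, while $|\av\psi|\le C_\phi\sqrt{N_k(\psi)}\,\|w\|$.
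\end{proof}

We will rescale \eqref{def:oracle}, for some $\mu,r>0$, as
\begin{align}\label{eq:scale}
f(\cdot):=\mu r^2\hat f(\cdot/r),\qquad H(\cdot\,;\xi):=\mu\hat H(\cdot/r;\xi).
\end{align}
Dividing the iterates by $r$ and the shifts by $\mu$ turns a run on $(f,H)$ into a run on $(\hat f,\hat H)$. We measure the progress of a run by
\[
\nu_k:=\max\big(\{0\}\cup\{1\le i\le d:x_i^l\ne0\text{ for some }l\le k\}\big).
\]

\subsection{Proof of the main result in Section \ref{sec:g}}\label{sub:g}
Define
\begin{gather*}
Q(t):=\int_0^tv\,(1-h(|v|-1))\,dv,\qquad U(t):=Q(t)+\int_t^0h(-v-1)\,dv,\\
\Phi(t):=3\int_{-\infty}^th(v+2)(1-h(v-4))\,dv,\qquad\Psi(t):=h(t-3),\qquad\Gamma(t):=1-h(t-1).
\end{gather*}
These functions are smooth and nonnegative, and each of their derivatives is bounded. All except $U$ are bounded. Moreover:
\begin{itemize}
\item $Q(t)=U(t)=t^2/2$ on $[-1,1]$;
\item $U'\le2$ everywhere, $U'\le-1$ on $(-\infty,-1]$, and $U'=0$ on $[2,\infty)$;
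\item $\Phi\le21$ and $\Phi'\ge0$ everywhere, and $\Phi'=3$ on $[-1,4]$.
\end{itemize}
Let $B\ge2$, $T\ge2$, $m=q+3$ and $d=mT$. Split the coordinates into $T$ consecutive groups of size $m$. With $x_0:=4$, set
\begin{align}\label{def:F}
F(x):=F_0(x)+B\sum_{j=1}^T\Gamma(x_{jm-1})Q(x_{jm}),\qquad F_0(x):=\sum_{i=1}^d\big(U(x_i)-\Psi(x_{i-1})\Phi(x_i)\big).
\end{align}
The last coordinate of a group thus has extra curvature $B$ at zero while its predecessor is below $1$. This curvature is gone once the predecessor reaches $2$. The coordinate is pushed forward only after the predecessor exceeds $3$.

As in \cite{ACDFSW}, we localize the noise smoothly at the front of the chain. Let $\chi_j(x):=1-h(\sum_{i>jm}x_i^2)$. The map $\phi$ consists of $T$ blocks. Block $j$ lists the products of $\chi_j(x)$ with the functions
\begin{align}\label{def:feat}
1-\Gamma(x_{jm-1})\qquad\text{and}\qquad[\nabla^2F_0(x)-I]_{i,i'},\quad(j-1)m+2\le i\le jm,\quad|i-i'|\le1.
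\end{align}

\begin{lemma}\label{lem:F}
The following hold with a constant $C_1\ge1$ that depends only on $q$.
\begin{enumerate}[{\rm (i)}]
\item $F(0)-\inf F\le21d$, and $\|\nabla F(x)\|\ge1$ whenever $x_d<4$.
\item $|\partial_iF|\le C_1B$, $\|\nabla^2F\|\le C_1B$, and $\nabla^2F$ is $C_1B$-Lipschitz in the Frobenius norm.
\item The functions \eqref{def:feat} vanish if all coordinates of group $j$ lie in $[-1,1]$. One may take $C_\phi=C_1$.
\item Every affine Newton run satisfies $\nu_{k+1}\le\nu_k+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $F(0)\le0$ and $F\ge-21d$. Let $i\ge1$ be the first index with $x_i<4$. Then $\Psi(x_{i-1})=1$ and $\Gamma(x_{i-1})=0$. Since $\Psi'\Phi\ge0$ and $\Gamma'Q\le0$, it follows that $\partial_iF(x)\le U'(x_i)-\Phi'(x_i)\le-1$.

(ii) The Hessian is tridiagonal. Each entry of $\nabla F$ or $\nabla^2F$ depends on at most three consecutive coordinates, and is bounded and Lipschitz with constant $\gO(B)$. Each coordinate affects a bounded number of entries. Summing squares gives the Frobenius bound.

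(iii) Row $i$ of $\nabla^2F_0-I$ has the entries
\begin{align}\label{eq:row}
-\Psi'(x_{i-1})\Phi'(x_i),\quad U''(x_i)-1-\Psi(x_{i-1})\Phi''(x_i)-\Psi''(x_i)\Phi(x_{i+1}),\quad-\Psi'(x_i)\Phi'(x_{i+1}).
\end{align}
They vanish if $|x_{i-1}|,|x_i|\le1$, and $\Gamma=1$ on $[-1,1]$. This proves the first claim. Hence block $j$ is nonzero only if some coordinate of group $j$ has modulus above $1$ and $\sum_{i>jm}x_i^2<1$. At any point this holds for at most one $j$. Each block is bounded and Lipschitz with a constant depending only on $m$, and at most two blocks of $\phi(x)-\phi(y)$ are nonzero.

(iv) Let $i\ge\nu_k+2$. At each of $x^0,\ldots,x^k$ we have $\partial_iF=0$. At these points, row $i$ of $\nabla^2F$ equals $(1+B)e_i^T$ if $m$ divides $i$, and $e_i^T$ otherwise. The weights sum to one, so $\av{\nabla^2F}$ has the same row. By \eqref{eq:red}, $s_i^k=0$.
\end{proof}

Let $k_j$ be the first $k$ with $\nu_k>(j-1)m$, that is, the time at which the run enters group $j$. By Lemma~\ref{lem:F}(iv), $\nu_{k_j}=(j-1)m+1$. If $k_{j+1}$ exists, put $K_j:=k_{j+1}-k_j$, and let $n_j$ be the number of evaluations made in iterations $k_j,\ldots,k_{j+1}-1$. Let $C_0$ be an absolute bound on all $|\partial_iF_0|$, and put $C_2:=3C_0+1$. The next lemma is the main step.

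\begin{lemma}\label{lem:cross}
Let $\tau^2=16bB^3$, and suppose that $\mathcal E$ occurs. Consider a run with $N\le\bar N$ and $\|s^k\|\le B^q$ for all $k$. If $1\le j<T$ and $k_{j+1}$ exists, then $K_j>B/C_2$ or $n_j>bB$.
\end{lemma}

\begin{proof}
Suppose that $K_j\le B/C_2$ and $n_j\le bB$. Renumber the coordinates so that group $j$ has indices $1,\ldots,m$. Let $k_j\le k<k_{j+1}$. Then $\chi_j=1$ at $x^0,\ldots,x^k$. The functions \eqref{def:feat} vanish at all iterates before $x^{k_j}$, so each is nonzero in at most $n_j$ of the evaluations made so far. With $W:=\av{\nabla^2F_0-I}$, Lemma~\ref{lem:noise} gives
\begin{align}\label{eq:small}
|W_{i,i'}|\le\frac{\lambda_k}{4B}\quad(2\le i\le m),\qquad\av{\Gamma(x_{m-1})}\ge1-\frac{\lambda_k}{4B}.
\end{align}
We prove by induction that, for all $l\le k_{j+1}$,
\begin{align}\label{eq:inv}
|x_m^l|\le1,\qquad\text{and}\qquad x_m^l=0\ \text{ or }\ x_{m-1}^l\ge2.
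\end{align}
This holds for $l\le k_j$, since then $x_m^l=0$. Assume that it holds for all $l\le k$, where $k_j\le k<k_{j+1}$.

\emph{Step 1: the Newton equations.} At a point satisfying \eqref{eq:inv}, the term $\Gamma(x_{m-1})Q(x_m)$ has gradient zero and Hessian $\Gamma(x_{m-1})e_me_m^T$. No other term of $F-F_0$ involves group $j$. Also, $W_{m,m+1}=0$ by \eqref{eq:row} and \eqref{eq:inv}. Rows $2,\ldots,m$ of \eqref{eq:red} are therefore
\begin{align}\label{eq:rows}
a_is_i^k=-\alpha_k\partial_iF_0(x^k)-W_{i,i-1}s_{i-1}^k-W_{i,i+1}s_{i+1}^k,
\end{align}
where, by \eqref{eq:small},
\begin{align*}
a_i&:=1+\lambda_k+W_{i,i}\ge1+\lambda_k/2\qquad(2\le i<m),\\
a_m&:=1+\lambda_k+W_{m,m}+B\av{\Gamma(x_{m-1})}\ge B+\lambda_k/2.
\end{align*}
In particular, $a_m\ge B$ whatever the weights are.

\emph{Step 2: long steps do not reach the end of the group.} Put $v_i:=\max_{i\le i'\le m}|s_{i'}^k|$. By \eqref{eq:small}, \eqref{eq:rows} and $W_{m,m+1}=0$,
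\begin{align}\label{eq:pert}
\big|s_i^k+\alpha_k\partial_iF_0(x^k)/a_i\big|\le v_{i-1}/B\qquad(2\le i\le m).
\end{align}
Since $v_i$ is nonincreasing in $i$, this gives $v_i\le C_0+v_{i-1}/B$. From $v_1\le B^q$, $B\ge2$ and $m-2=q+1$, we obtain $v_{m-1}\le v_{m-2}\le2C_0+1$. If $x_{m-1}^k\ge2$, then $U'(x_{m-1}^k)=0$, and so $\partial_{m-1}F_0(x^k)\le0$. Hence \eqref{eq:pert} yields
\begin{align}\label{eq:slow}
|s_m^k|\le C_2/B,\qquad\text{and}\qquad s_{m-1}^k\ge-C_2/B\quad\text{if }x_{m-1}^k\ge2.
\end{align}
The same argument applies to each of the iterations $k_j,\ldots,k$.

\emph{Step 3: closing the induction.} By \eqref{eq:slow}, $|x_m^{k+1}|\le K_jC_2/B\le1$. Suppose first that $x_{m-1}^l>3$ for some $l\le k$. Then $l\ge k_j$. From time $l$ on, this coordinate loses at most $C_2/B$ per iteration while it is at least $2$. At most $K_j$ iterations are involved, so $x_{m-1}^{k+1}\ge2$. Suppose instead that $x_{m-1}^l\le3$ for all $l\le k$. In each of the iterations $k_j,\ldots,k$ we then have $W_{m,m-1}=0$, and $\partial_mF_0$ vanishes at the iterate as long as its $m$th coordinate is zero. By \eqref{eq:rows}, that coordinate never moves, so $x_m^{k+1}=0$. This proves \eqref{eq:inv}.

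Finally, take $k=k_{j+1}-1$. At $x^0,\ldots,x^k$ we have $|x_m|\le1$ and $x_{m+1}=x_{m+2}=0$. At these points $\partial_{m+1}F=0$, and row $m+1$ of $\nabla^2F$ is $e_{m+1}^T$. Thus \eqref{eq:red} gives $s_{m+1}^k=0$, which contradicts the definition of $k_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:g}]
Take $\ell$ and $B$ from \eqref{def:lB}. Use \eqref{def:oracle}, \eqref{eq:scale} and \eqref{def:F} with
\[
r=12C_1\ell,\qquad\mu=\frac{2\eg}{r},\qquad\tau=\frac{4\sigma\ell}{\eg},\qquad T=\Big\lfloor\frac{\Delta}{42m\eg r}\Big\rfloor,\qquad\bar N=\lceil cbK_g\rceil.
\]
Then $\tau^2=16bB^3$. For small $c$, we have $T\ge2$, and hence $T-1\ge\Delta/(126m\eg r)$.

We check that the instance is regular. By Lemma~\ref{lem:F}(i), the initial gap is at most $21mT\mu r^2\le\Delta$. The inequality $\ell^4\ge\sigma^2\eg/(bL^3)$ gives $B\le L\ell^2/\eg$. So $\nabla^2f$ is Lipschitz with constant $\mu C_1B/r\le L/2$. The noise has norm at most $\sqrt2\mu\tau C_1\le\sigma$, and Lipschitz constant at most $\sigma/r\le L_H/2$. Thus every $H(\cdot\,;\xi)$ is $L_H$-Lipschitz.

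Suppose that $\mathcal E$ occurs, and consider a run as in the theorem. It has $N\le\bar N$, and its rescaled steps have length at most $B^q$. If some iterate has $\|\nabla f\|<2\eg$, then its rescaled version has $\|\nabla F\|<1$. By Lemma~\ref{lem:F}(i), all of $k_1,\ldots,k_T$ then exist. Lemma~\ref{lem:cross} gives
\[
K+\frac Nb\ge\sum_{j=1}^{T-1}\Big(K_j+\frac{n_j}{b}\Big)>\frac{(T-1)B}{C_2}\ge\frac{K_g}{1512\,mC_1C_2}.
\]
For small $c$, this contradicts $K+N/b\le cK_g$.
\end{proof}

\subsection{Proof of the main results in Section \ref{sec:H}}\label{sub:H}
We use a chain of saddle points in the spirit of \cite{ACDFSS}, with a long slope after each saddle. In this subsection, $\Psi,\Phi,F,\phi$ are redefined. Given $0<\beta\le a\le2$ and $d=T\ge2$, let $x_0:=2$ and
\begin{gather*}
\omega(v):=v\,(1-h(v/a-1))+\beta h(v/a-1)(1-h(v-4)),\\
\Phi(t):=\int_0^{|t|}\omega(v)\,dv,\qquad\Psi(t):=h(|t|-1),\\
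F(x):=\sum_{i=1}^T(1-4\Psi(x_{i-1}))\Phi(x_i),\qquad\phi_i(x):=\Psi(x_i)\Big(1-h\Big(\sum_{i'>i}x_{i'}^2\Big)\Big)\quad(1\le i\le T).
\end{gather*}

\begin{lemma}\label{lem:saddle}
The following hold with an absolute constant $C_3\ge1$.
\begin{enumerate}[{\rm (i)}]
\item $F(0)-\inf F\le3T(2a^2+5\beta)$, $\nabla^2F$ is $(C_3/a)$-Lipschitz in the Frobenius norm, and one may take $C_\phi=C_3$.
\item If $x_T=0$, then $\lambda_{\min}(\nabla^2F(x))\le-1$ or $\|\nabla F(x)\|\ge\beta$. When $a=2$, the first alternative holds.
\item On $\mathcal E$, every run with $N\le\min\{\bar N,(T-1)\tau^2/16\}$ has $x_T^k=0$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\Phi(t)=t^2/2$ on $[-a,a]$ and $0\le\Phi\le2a^2+5\beta$, which gives the bound on the gap. Since $\beta\le a\le2$, the functions $\Phi$, $\Phi'$, $\Phi''$ and $a\Phi'''$ are bounded by absolute constants. At any point, at most one $\phi_i$ is nonzero. The other claims follow as in Lemma~\ref{lem:F}.

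(ii) Let $i\ge1$ be the first index with $|x_i|<3/2$. Then $1-4\Psi(x_{i-1})\le-1$ and $\Psi''(x_i)\ge0$. If $|x_i|\le a$, which is automatic when $a=2$, then
\[
\partial_i^2F(x)=1-4\Psi(x_{i-1})-4\Psi''(x_i)\Phi(x_{i+1})\le-1.
\]
Otherwise $\omega(|x_i|)\ge\beta$, and
\[
\operatorname{sign}(x_i)\,\partial_iF(x)=(1-4\Psi(x_{i-1}))\,\omega(|x_i|)-4h'(|x_i|-1)\Phi(x_{i+1})\le-\beta.
\]

(iii) If $x_i=0$, then $\partial_iF(x)=0$ and row $i$ of $\nabla^2F(x)$ is $(1-4\Psi(x_{i-1}))e_i^T$. So for $i>\nu_k$, equation \eqref{eq:red} gives
\begin{align}\label{eq:stuck}
\big(1+\lambda_k-4\av{\Psi(x_{i-1})}\big)s_i^k=0.
\end{align}
For $i\ge\nu_k+2$ the average vanishes, so $\nu_{k+1}\le\nu_k+1$. Now suppose that $\nu_k=j\ge1$ and $\nu_{k+1}=j+1$. Then $\Psi(x_j)=\phi_j(x)$ at $x^0,\ldots,x^k$, and \eqref{eq:stuck} gives $\av{\phi_j}>\lambda_k/4$. By Lemma~\ref{lem:noise}, $N_k(\phi_j)>\tau^2/16$. No evaluation is counted for two values of $j$, because at most one $\phi_j$ is nonzero at any point. Hence $\nu_K=T$ requires $N>(T-1)\tau^2/16$.
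\end{proof}

\begin{proof}[Proof of Theorem \ref{th:H}]
Take $\ell$ and $D$ from \eqref{def:D}, and put $A=4C_3$. Use \eqref{def:oracle} and \eqref{eq:scale} with
\begin{gather*}
\beta=2\min\Big\{1,\frac{\eg}{\eh\ell}\Big\},\qquad a=\max\Big\{\beta,\frac{\eh}{L\ell}\Big\},\qquad r=A\ell,\qquad\mu=2\eh,\\
\tau=\frac{\sigma}{A\eh},\qquad T=\Big\lfloor\frac{\Delta}{108A^2D}\Big\rfloor,\qquad\bar N=\lceil cN_H\rceil.
\end{gather*}
Then $0<\beta\le a\le2$. For small $c$, we have $T\ge2$ and $T-1\ge\Delta/(324A^2D)$. Since $a^2\le\eh^2/(L\ell)^2+2\beta$, the initial gap is at most
\[
3T\mu r^2(2a^2+5\beta)\le6A^2T\big(2\eh^3/L^2+9\eh\ell^2\beta\big)\le108A^2TD\le\Delta.
\]
The Hessian is Lipschitz with constant $\mu C_3/(ar)\le L/2$. The noise has norm at most $\sqrt2\mu\tau C_3\le\sigma$, and Lipschitz constant at most $\sigma/r\le L_H/2$. So the instance is regular.

For small $c$, we also have $cN_H\le(T-1)\tau^2/16$. On $\mathcal E$, Lemma~\ref{lem:saddle} then shows that each iterate has $\lambda_{\min}(\nabla^2f)\le-2\eh$ or $\|\nabla f\|\ge\mu r\beta$. If $\beta=2$, then $a=2$ and the first alternative holds. Otherwise $\mu r\beta=4A\eg\ge4\eg$.
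\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $p$ be as in Definition~\ref{def:tame}. Apply Theorem~\ref{th:g} with $b=1$ and $q=4p+1$, using $L_H=\infty$ for part (i). As $\eg\to0$, up to constant factors,
\[
\eg^{1/4}\lesssim\ell\lesssim1,\qquad\eg^{-1/2}\lesssim B\lesssim\eg^{-2/3},\qquad d\lesssim\eg^{-5/4},\qquad K_g\lesssim\eg^{-7/4}.
\]
By Lemma~\ref{lem:F}(ii), $\|H\|=\gO(1)$ and $\|\nabla f\|=\gO(\eg B\sqrt d)=\gO(\eg^{-1})$. For small $\eg$, the steps of the method in a run of cost at most $cK_g$ thus have length at most $\eg^{-2p}\le\ell B^q$.

Suppose that the expected cost is at most $cK_g/10$. By Markov's inequality and Theorem~\ref{th:g}, the output $x$ has $\|\nabla f(x)\|\ge2\eg$ with probability at least $2/5$. Since $\frac25\cdot2^{3/2}>1$, it is not an SSOSP. Similarly, suppose that the expected cost on the instance of Theorem~\ref{th:H} is at most $cN_H/10$. Since $\lambda_{\min}(\nabla^2f)\le0$ everywhere,
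\[
\E\big[\|\nabla f(x)\|^{3/2}/\eg^{3/2}-\lambda_{\min}(\nabla^2f(x))^3/\eh^3\big]\ge\tfrac25\cdot8>2,
\]
so again $x$ is not an SSOSP. The worst-case expected cost is therefore $\Omega(K_g+N_H)$.

For $L_H=\infty$ we have $D\le2\eh^3/L^2$, which proves (i). For finite $L_H$ we have $K_g=\Omega(\eg^{-5/3})$ and $D=\gO(\eh^3+\min\{\eg,\eh\})$. If $\eg\ge\eh^3$, then $N_H=\Omega(\eg^{-1}\eh^{-2}+\eh^{-3})$. If $\eg<\eh^3$, then both of these terms are at most $\eg^{-5/3}$. This proves (ii). For (iii), repeat the proof of (i) with the second oracle of Lemma~\ref{lem:noise}. Its noise has the same norm bound and does not depend on $x$, so Assumption~\ref{asp:ms} holds with constant $L$.
\end{proof}

\subsection{Proof of the main results in Section \ref{sec:up}}\label{sub:up}
Below, $C$ denotes absolute constants that may change from line to line. We use the following one-step estimates, which are Lemmas 2--4 of \cite{YHWP}. The last one is stated there along the iterates, but its proof applies to any fixed $x,y,M$.

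\begin{lemma}[\cite{YHWP}]\label{lem:cited}
Suppose that Assumption~\ref{asp:basic} holds. Let $M$ be symmetric, and put $E=M-\nabla^2f(x)$. If $0<\eta<1/(2L)$ and $x+s=\mathrm{CR}(x,M,\eta)$ is computed with the gradient estimate $g$, then
\begin{align}
f(x+s)&\le f(x)-\|s\|^3/(9\eta)+24\eta^2\|E\|_F^3+3\eta^{1/2}\|g-\nabla f(x)\|^{3/2},\label{c1}\\
\|\nabla f(x+s)\|^{3/2}&\le3\eta^{-3/2}\|s\|^3+\eta^{3/2}\|E\|_F^3+3\|g-\nabla f(x)\|^{3/2},\label{c2}\\
\kappa(x+s)^3&\le4\eta^{-3}\|s\|^3+4\|E\|_F^3.\label{c3}
\end{align}
For any $y$ and any $\theta\in(0,1)$,
\begin{align}\label{c4}
\E_\xi\|(1-\theta)M+\theta H(y;\xi)-\nabla^2f(y)\|_F^3\le(1-\theta)\|E\|_F^3+21L^3\theta^{-2}\|y-x\|^3+5\sigma^3\theta^{5/2}.
\end{align}
\end{lemma}

For martingale differences $X_i$ in a Hilbert space, Burkholder's inequality \cite{Bur} states that $\|\sum_iX_i\|_{L^3}\le2\|(\sum_i\|X_i\|^2)^{1/2}\|_{L^3}$. Together with Minkowski's inequality in $L^{3/2}$, it gives
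\begin{align}\label{eq:burk}
\Big\|\sum_iX_i\Big\|_{L^3}^2\le4\sum_i\|X_i\|_{L^3}^2.
\end{align}
In particular, $\|\bar H_b(x)-\nabla^2f(x)\|_{L^3}\le2\sigma/\sqrt b$. In both proofs we write $E_k:=M_k-\nabla^2f(x^k)$.

\begin{proof}[Proof of Theorem \ref{th:pm}]
Put $u:=\sigma^3\theta^{7/2}/L^2$. The parameters satisfy
\[
\theta\le\eh/\sigma<1,\quad\delta\le\min\{\eg,\eh^2/L\},\quad\eta^{1/2}\delta^{3/2}=u/5,\quad\pi=uL^2/\eh^3\le\eh^2/\sigma^2,\quad Ku\ge\Delta.
\]
Following \cite{YHWP}, we use the potential $\mathcal P_k:=f(x^k)+\rho\|E_k\|_F^3$, here with $\rho:=25\eta^2/\theta=\theta/(25L^2)$. Let $R_k\ge0$ be the right-hand side of \eqref{c4} for $(x,y,M)=(x^k,y^k,M_k)$. Note that $21\rho L^3\theta^{-2}\le1/(18\eta)$ and $5\rho\sigma^3\theta^{5/2}=u/5$. Applying \eqref{c1} and then \eqref{c2}, we obtain
\begin{align}
\E[f(y^k)+\rho R_k]&\le\E\Big[\mathcal P_k-\frac{\|y^k-x^k\|^3}{18\eta}-\eta^2\|E_k\|_F^3\Big]+\frac{4u}5\nonumber\\
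&\le\E\mathcal P_k-\frac{\eta^{1/2}}{54}\E\|\nabla f(y^k)\|^{3/2}+u.\label{eq:cheap}
\end{align}

Condition on the history up to $y^k$. In the first branch, \eqref{c4} shows that the conditional mean of $\mathcal P_{k+1}$ is at most $f(y^k)+\rho R_k$. In the second branch, let $s'=x^{k+1}-y^k$ and $E'=\bar H_b(y^k)-\nabla^2f(y^k)$. Optimality gives $\bar H_b(y^k)+2L\|s'\|I\succeq0$, and hence
\[
\kappa(y^k)^3\le32L^3\|s'\|^3+4\|E'\|_F^3.
\]
Both $E'$ and $E_{k+1}$ have conditional third moment at most $8\eh^3$. By \eqref{c1} and $\delta\le\eh^2/L$, the conditional mean of $\mathcal P_{k+1}$ in this branch is at most
\[
f(y^k)-\kappa(y^k)^3/(72L^2)+C\eh^3/L^2.
\]
The coin is independent of the history. Averaging the two branches and using \eqref{eq:cheap} gives
\[
\E\mathcal P_{k+1}\le\E\mathcal P_k-\frac{u}{270}\cdot\frac{\E\|\nabla f(y^k)\|^{3/2}}{\delta^{3/2}}-\frac{u}{72}\cdot\frac{\E\kappa(y^k)^3}{\eh^3}+Cu.
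\]
Moreover, $\E\mathcal P_0-\inf f\le\Delta+8\rho\eh^3\le2\Delta\le2Ku$. Sum over $k<K$ and divide by $Ku$. The output $y$ then satisfies $\E\|\nabla f(y)\|^{3/2}\le C\eg^{3/2}$ and $\E\kappa(y)^3\le C\eh^3$.

The expected cost is at most $b+K(2+2\pi b)\le b+6K$. Finally,
\[
\Delta/u=\max\{\Delta\sigma^{1/2}L^{1/4}\eg^{-7/4},\ \Delta\sigma^2L^2\eh^{-5}\}\ge\sigma^2/\eh^2>1,
\]
so $b$ and $K$ are both at most $2\Delta/u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rm}]
The definitions give $1\le\sigma L_H\delta/\gamma^3\le\sigma/\gamma$. It follows that
\[
b\le\frac{2\sigma L_H\delta}{\gamma^3}\le\frac{2\sigma}{\gamma},\qquad\theta\le\frac{2\gamma}{\sigma}\le1,\qquad\eta\le\frac1{48L},\qquad\frac{L_H^2}{b\theta}\le\frac{\gamma^4}{\delta^2}=\frac1{(48\eta)^2}.
\]
Put $r_k:=\|x^{k+1}-x^k\|_{L^3}$ and $Z(x;\xi):=H(x;\xi)-\nabla^2f(x)$. Then $E_{k+1}-(1-\theta)E_k$ is the mean of $b$ martingale differences of the form
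\[
\theta Z(x^{k+1};\xi)+(1-\theta)\big(Z(x^{k+1};\xi)-Z(x^k;\xi)\big).
\]
Each has $L^3$ norm at most $\theta\sigma+2L_Hr_k$. These norms are finite, by induction using \eqref{c1}. Unrolling the recursion and applying \eqref{eq:burk} gives
\begin{align*}
\|E_k\|_{L^3}^2&\le\frac{4\sigma^2}{b_0}+\frac4b\sum_{l<k}(1-\theta)^{k-1-l}(2\theta^2\sigma^2+8L_H^2r_l^2)\\
&\le12\gamma^2+\frac{32}{(48\eta)^2}\sum_{l<k}\theta(1-\theta)^{k-1-l}r_l^2.
\end{align*}
The weights in the last sum total at most one. Raise both sides to the power $3/2$, apply $(v+v')^{3/2}\le\sqrt2(v^{3/2}+v'^{3/2})$ and Jensen's inequality, and sum over $k$. With $V:=\sum_{k<K}r_k^3$, we obtain
\begin{align}\label{eq:sumE}
\sum_{k<K}\E\|E_k\|_F^3\le59K\gamma^3+\frac{V}{432\eta^3}.
\end{align}
Summing \eqref{c1} and substituting \eqref{eq:sumE} yields
\[
\frac{V}{18\eta}\le\Delta+CK\eta^2\gamma^3+3K\eta^{1/2}\delta^{3/2}\le CK\eta^2\gamma^3,
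\]
where we used $\delta=48\eta\gamma^2$ and $\Delta\le K\delta^2/\gamma$. Hence $V\le CK\eta^3\gamma^3$, and the sum in \eqref{eq:sumE} is at most $CK\gamma^3$. By \eqref{c2} and \eqref{c3}, the output $x$ satisfies $\E\|\nabla f(x)\|^{3/2}\le C\delta^{3/2}\le C\eg^{3/2}$ and $\E\kappa(x)^3\le C\gamma^3\le C\eh^3$.

The cost is at most $b_0+(2b+1)K\le C(\sigma^2/\gamma^2+\Delta\sigma L_H/(\delta\gamma^2))$. If $\gamma=\eh$, then $\delta\gamma^2=\min\{\eg\eh^2,\eh^4/L_H\}$. Otherwise $\gamma^2/L_H=\sigma\eg/\gamma\ge\eg$, so $\delta\gamma^2=(\sigma L_H)^{2/3}\eg^{5/3}$. In both cases the stated bound follows.
\end{proof}

\end{document}
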